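# Non-convex Distributionally Robust Optimization without Generalized Smoothness: A Short Convergence Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust optimization (DRO) with a $\psi$-divergence penalty reduces to a minimization over the model parameter and one scalar dual variable. For non-convex and possibly unbounded losses, Zhang et al. (2025) proved that two alternating clipped methods, D-SGD-C and D-Spider-C, reach an $\epsilon$-stationary point with $\mathcal O(\epsilon^{-4})$ and $\mathcal O(\epsilon^{-3})$ stochastic gradients. Their proofs run a joint descent argument under a generalized smoothness condition. We give one short proof of both results in which the two variables are analyzed one after the other. It rests on a shift inequality: moving the model by $\delta$ increases the dual suboptimality by no more than moving the dual variable by $\pm\delta$ does. The dual iteration is then inexact gradient descent in one dimension, however the clipped model steps are chosen. The model iteration is inexact gradient descent on the primal objective, which obeys the ordinary descent lemma. The algorithms, step sizes and assumptions are unchanged, and our bounds hold with absolute constants for every $\epsilon>0$.

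## 1 Introduction

A model fitted to a training distribution $P_0$ may be deployed on data from a different distribution. Penalized DRO guards against this by letting an adversary reweight the data at a price:

$$\inf_x\ \Psi(x),\qquad \Psi(x):=\sup_Q\Big\{\mathbb E_{S\sim Q}[\ell(x,S)]-\lambda\int\psi\Big(\frac{dQ}{dP_0}\Big)dP_0\Big\}.$$

Here $\ell$ is a $G$-Lipschitz loss and $\lambda>0$. Duality (Shapiro, 2017; Levy et al., 2020) replaces the adversary by a scalar:

$$\Psi(x)=\inf_{\eta\in\mathbb R}\mathcal L(x,\eta),\quad \mathcal L(x,\eta)=\mathbb E_{S\sim P_0}[\mathcal L(x,\eta,S)],\quad \mathcal L(x,\eta,s)=\lambda\psi^*\Big(\frac{\ell(x,s)-G\eta}{\lambda}\Big)+G\eta. \tag{1}$$

Our proofs take equation 1 as the definition of $\Psi$.

In general, neither the curvature of $\mathcal L$ nor the variance of its stochastic gradient is bounded (Jin et al., 2021). Zhang et al. (2025) bound both in terms of $|\nabla_\eta\mathcal L|$ and use $\mathcal L$ as a common potential for the two updates. The curvature and the noise of the $x$-update must then be paid for by the progress of the $\eta$-update. This brings in fourth-order terms and a tuned Young inequality. For D-Spider-C, it also requires nested error recursions, followed by a second round of error estimates inside a selected epoch.

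This leads to the question studied here: **Can the dual variable be controlled first, knowing nothing about the model updates except their length?**

### 1.1 Our Contributions

- We answer this question with a shift inequality (Lemma 2). It turns the motion of $x$ into a bounded error in the gradient step for $\eta$.
- We deduce the main results of Zhang et al. (2025), their Theorems 3 and 4, from two textbook descent inequalities with constant curvature. The error of the $x$-gradient estimator never enters the dual analysis. No fourth-order term appears, and no epoch has to be selected. Every lemma we use is proved in full.
- For D-SGD-C we obtain the same bound $6\epsilon$ under weaker batch size conditions. For D-Spider-C we obtain $12\epsilon$, where the original constant depends on the problem. Neither result needs $\epsilon$ to be small.

We do not revisit the full-gradient warm-up results or the momentum variant in that paper.

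### 1.2 Related Works

**Analyses through generalized smoothness.** Jin et al. (2021) obtain the $\mathcal O(\epsilon^{-4})$ rate for normalized momentum. Chen et al. (2023) and Reisizadeh et al. (2023) obtain $\mathcal O(\epsilon^{-3})$ for versions of Spider that normalize or clip the whole gradient. For the two alternating methods considered here, the only proof we know under the present assumptions is the original one. Xu et al. (2026) study a private variant with bounded losses. The elementary estimates in our Lemma 1(a), (c) and equation 7 are versions of computations in Jin et al. (2021) and Zhang et al. (2025).

**Analyses through the primal objective.** *Inner loops:* The closest work in method is Yang et al. (2025). Building on Jin et al. (2021), they bound the gradient bias by the dual derivative, and they observe that the curvature is bounded at the dual minimizer. Our Lemma 4 uses both ideas. They control the dual variable by an inner loop. Yang et al. (2026) do the same in a multi-objective setting, at a cost of $\mathcal O(\epsilon^{-8})$, and return to generalized smoothness for their single-loop method. Our Lemmas 2 and 3, which we have not seen elsewhere, show that one dual step per iteration suffices for the primal argument.

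*Tracking:* Pairing primal descent with a tracking bound is familiar from minimax optimization (Lin et al., 2020). Tracking a moving minimizer is well understood under strong convexity (Cutler et al., 2023), which $\mathcal L(x,\cdot)$ may lack. We rely instead on the monotonicity and translation structure of equation 1, known from optimized certainty equivalents (Ben-Tal & Teboulle, 2007).

**Variance reduction.** Lemma 5 is the martingale estimate of Fang et al. (2018). Our treatment of the clipped step in equation 8 also follows theirs.

## 2 Preliminaries

Let $P_0$ be the empirical distribution of a finite training set. The symbol $S$ denotes a draw from $P_0$ that is independent of everything else. Norms are Euclidean and $\mathbb V$ denotes variance. The function $\psi$ is convex and non-negative, with $\psi(1)=0$ and $\psi=+\infty$ on $(-\infty,0)$. Its conjugate is $\psi^*(t)=\sup_{a\ge0}\{ta-\psi(a)\}$. We work under the assumptions of Zhang et al. (2025).

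**Assumption 1.** *Each $\ell(\cdot,s):\mathbb R^d\to\mathbb R$ is $G$-Lipschitz and has an $L$-Lipschitz gradient.*

**Assumption 2.** *The function $\psi^*$ has an $M$-Lipschitz derivative.*

**Assumption 3.** *$\mathbb V[\ell(x,S)]\le\sigma^2$ for every $x$.*

Fix a starting point with $\Delta:=\mathcal L(x_0,\eta_0)-\inf\mathcal L<\infty$ and an accuracy $\epsilon>0$. Put

$$L_2=\frac{G^2M}{\lambda},\quad L_0=L+L_2,\quad D_2=\frac{G^2M^2\sigma^2}{\lambda^2},\quad K=\sqrt{G^2+D_2},\quad \delta=\frac{\epsilon}{L_0}.$$

Note that $L_2\delta\le\epsilon$. Lemma 1 of Zhang et al. (2025) prints $L_0=G+L_2$, but the value derived in their equation 22 is $L+L_2$.

Both algorithms iterate, for $t=0,\dots,T-1$,

$$\eta_{t+1}=\eta_t-\alpha g_t,\qquad x_{t+1}=x_t-\beta_tv_t,\qquad \beta_t=\min\Big(\frac1{2L_0},\frac{\epsilon}{L_0\|v_t\|}\Big), \tag{2}$$

where $g_t$ estimates $\nabla_\eta\mathcal L(x_t,\eta_t)$ and $v_t$ estimates $\nabla_x\mathcal L(x_t,\eta_{t+1})$. Clipping guarantees $\|x_{t+1}-x_t\|\le\delta$. We will bound

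$$R_T:=\frac1T\sum_{t<T}\mathbb E\big[\|\nabla_x\mathcal L(x_t,\eta_{t+1})\|+|\nabla_\eta\mathcal L(x_t,\eta_{t+1})|\big]\ \ge\ \min_{t<T}\mathbb E\|\nabla_{x,\eta}\mathcal L(x_t,\eta_{t+1})\|.$$

For a random sequence $Z=(Z_t)_{t<T}$, write

$$\|Z\|_T=\Big(\frac1T\sum_{t<T}\mathbb E\|Z_t\|^2\Big)^{1/2}.$$

This is an $L^2$ norm, so it satisfies the triangle inequality and dominates $\frac1T\sum_t\mathbb E\|Z_t\|$. A run of either algorithm has finitely many outcomes, so all such norms below are finite.

## 3 Main Results

### 3.1 The Shift Inequality

Define the weight $w(x,\eta,s)=(\psi^*)'\big((\ell(x,s)-G\eta)/\lambda\big)$. Then

$$\nabla_x\mathcal L(x,\eta,s)=w\,\nabla\ell(x,s),\qquad \nabla_\eta\mathcal L(x,\eta,s)=G(1-w).$$

We abbreviate $h(x,\eta):=\nabla_\eta\mathcal L(x,\eta)=G\big(1-\mathbb E[w(x,\eta,S)]\big)$.

**Lemma 1** (Weights). *For all $x,x',\eta,\eta',s$:*

*(a) $w\ge0$, and $G|w(x',\eta',s)-w(x,\eta,s)|\le L_2(\|x'-x\|+|\eta'-\eta|)$.*

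*(b) If $\eta'-\eta\ge\|x'-x\|$, then $w(x',\eta',s)\le w(x,\eta,s)$, and hence $h(x',\eta')\ge h(x,\eta)$.*

*(c) $\mathbb V[Gw(x,\eta,S)]\le D_2$, and $\big(\mathbb E[G^2w(x,\eta,S)^2]\big)^{1/2}\le K+|h(x,\eta)|$.*

*(d) $\mathcal L(x,\cdot)$ has a minimizer $\eta^*(x)$, and the mean weight there is $1$.*

See Appendix A.1 for the proof. Part (b) says that raising $\eta$ by $\delta$ outweighs any move of $x$ of length at most $\delta$. Integrating this comparison gives our main tool, which concerns the dual suboptimality

$$\Gamma(x,\eta):=\mathcal L(x,\eta)-\Psi(x)\ge0.$$

**Lemma 2** (Shift inequality). *If $\|x'-x\|\le\delta$, then for every $\eta$,*

$$\Gamma(x',\eta)\le\max\{\Gamma(x,\eta-\delta),\ \Gamma(x,\eta+\delta)\}.$$

The proof is in Appendix A.2.

### 3.2 Arbitrary Gradient Estimates

We first study equation 2 with no assumption on how $g_t$ and $v_t$ are produced. Denote the dual derivatives and the estimation errors by

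$$a_t=h(x_t,\eta_t),\quad a_t^+=h(x_t,\eta_{t+1}),\quad e_t=g_t-a_t,\quad f_t=v_t-\nabla_x\mathcal L(x_t,\eta_{t+1}).$$

**Lemma 3** (Dual iteration). *If $0<\alpha\le1/L_2$, then*

$$\|a\|_T^2\le\frac{2\Delta}{\alpha T}+\Big(\frac\delta\alpha+\|e\|_T\Big)^2,\qquad \|a^+\|_T\le\|a\|_T+\alpha L_2\|e\|_T.$$

By Lemma 2, we may pretend in each step that $x$ stays fixed and that $g_t$ carries an extra error $\pm\delta/\alpha$. The rest is the usual analysis of inexact gradient descent (Appendix A.3). Neither $f_t$ nor the direction of $v_t$ plays any role.

**Lemma 4** (Primal iteration). *The iterates satisfy*

$$\frac1T\sum_{t<T}\mathbb E\|v_t\|\le\frac{2\epsilon}3+\frac{\Delta}{\delta T}+\|a^+\|_T+\|f\|_T.$$

Here the potential is $\Psi$. The mean weight at $\eta^*(x)$ is $1$, so $\Psi$ obeys the descent lemma with constant $L_0$. Using $\eta_{t+1}$ in place of $\eta^*(x_t)$ changes the gradient by at most $|a_t^+|$. Appendix A.4 gives the proof.

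### 3.3 Stochastic Setting

It remains to bound $e$, $a^+$ and $f$, in that order. Each mini-batch below consists of fresh i.i.d. samples from $P_0$. Both theorems use Assumptions 1–3 and the conditions

$$T\ge\frac{\max(40L_2,20L_0)\,\Delta}{\epsilon^2},\qquad N_1\ge\frac{20D_2}{\epsilon^2}. \tag{3}$$

#### 3.3.1 D-SGD-C

In this method, $g_t$ is the mean of $\nabla_\eta\mathcal L(x_t,\eta_t,\cdot)$ over $N_1$ samples, and $v_t$ is the mean of $\nabla_x\mathcal L(x_t,\eta_{t+1},\cdot)$ over $N_2$ samples.

**Theorem 1.** *Let $\alpha=\frac1{2L_2}$, let equation 3 hold, and let $N_2\ge32+8K^2/\epsilon^2$. Then D-SGD-C satisfies*

$$\min_{t<T}\mathbb E\|\nabla_{x,\eta}\mathcal L(x_t,\eta_{t+1})\|\le R_T\le6\epsilon.$$

The proof is in Appendix A.5. The gradient complexity is $T(N_1+N_2)=\mathcal O(\epsilon^{-4})$.

This contains Theorem 3 of Zhang et al. (2025) and its explicit version, their Theorem 5. The latter assumes equation 3 and $N_2\ge32+(8G^2+10D_2)/\epsilon^2$, along with four more batch size conditions and an upper bound on $\epsilon$.

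#### 3.3.2 D-Spider-C

Let $H(y)=\mathbb E[H(y,S)]$ be a vector-valued function, and let $y_0,y_1,\dots$ be points, each determined before its batch is drawn. The *Spider estimator* $u_t$ of $H(y_t)$, with epoch length $q$ and batch sizes $(n,m)$, is defined as follows.

- If $q$ divides $t$, then $u_t$ is the mean of $H(y_t,\cdot)$ over $n$ samples.
- Otherwise, $u_t$ is $u_{t-1}$ plus the mean of $H(y_t,\cdot)-H(y_{t-1},\cdot)$ over $m$ samples.

In D-Spider-C, $g_t$ is the Spider estimator of $\nabla_\eta\mathcal L$ along $(x_t,\eta_t)$ with batch sizes $(N_1,N_2)$. Likewise, $v_t$ is that of $\nabla_x\mathcal L$ along $(x_t,\eta_{t+1})$ with batch sizes $(N_3,N_4)$.

**Theorem 2.** *Let $\alpha=\frac1{4L_2}$, let equation 3 hold, and let*

$$N_2\ge q\max\Big(\frac52,\frac{160L_2}{L_0}\Big),\qquad N_3\ge8\Big(\frac K\epsilon+5\sqrt q\Big)^2,\qquad N_4\ge8q\Big(3+\frac{L(K+5\epsilon)}{GL_0}\Big)^2.$$

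*Then D-Spider-C satisfies*

$$\min_{t<T}\mathbb E\|\nabla_{x,\eta}\mathcal L(x_t,\eta_{t+1})\|\le R_T\le12\epsilon.$$

We may assume $q\le T$, since a larger $q$ gives the same algorithm as $q=T$. Thus $T,N_1,N_3=\mathcal O(\epsilon^{-2})$ and $N_2,N_4=\mathcal O(q)$ suffice, which is Theorem 4 of Zhang et al. (2025). The number of stochastic gradients is at most

$$\lceil T/q\rceil(N_1+N_3)+2T(N_2+N_4)=\mathcal O(\epsilon^{-4}/q+q\epsilon^{-2}).$$

This is $\mathcal O(\epsilon^{-3})$ for $q=\lceil1/\epsilon\rceil$. The proof of the theorem (Appendix A.6) needs one more fact, proved in Appendix A.7.

**Lemma 5** (Spider error). *With $\tau(t)=q\lfloor t/q\rfloor$ and $y_{-1}:=y_0$,*

$$\|u_t-H(y_t)\|_T^2\le\frac1n\big\|H(y_{\tau(t)},S)-H(y_{\tau(t)})\big\|_T^2+\frac qm\big\|H(y_t,S)-H(y_{t-1},S)\big\|_T^2.$$

## 4 Conclusion

Clipping limits how fast the losses change, and such a change is dominated by a shift of the scalar dual variable. One gradient step per iteration therefore keeps the dual derivative of order $\epsilon$ on average. With this established first, both D-SGD-C and D-Spider-C reduce to inexact gradient descent on $\Psi$, and the unbounded curvature of $\mathcal L$ plays no part in either descent argument.

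## A Appendix

### A.1 Proof of Lemma 1

*Proof.* The function $\psi^*$ is a supremum of affine functions with non-negative slopes. Hence $(\psi^*)'$ is non-negative and non-decreasing, and it is $M$-Lipschitz by assumption. Together with $|\ell(x',s)-\ell(x,s)|\le G\|x'-x\|$, this gives (a) and (b).

For (c), $Gw$ is a $(GM/\lambda)$-Lipschitz function of $\ell(x,S)$, so its variance is at most $D_2$. The variable $Gw+h$ has mean $G$, so its $L^2$ norm is at most $K$. Now apply the triangle inequality.

For (d), we have $\psi^*(t)\ge t$ with equality at $0$, so $(\psi^*)'(0)=1$. All the finitely many weights are therefore at least $1$ for very negative $\eta$, and at most $1$ for large $\eta$. By continuity $h(x,\cdot)$ has a zero, which minimizes the convex function $\mathcal L(x,\cdot)$. □

### A.2 Proof of Lemma 2

*Proof.* By definition, $\Gamma(x,\eta)=\sup_u\int_u^\eta h(x,r)\,dr$. Lemma 1(b) gives

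$$h(x,r-\delta)\le h(x',r)\le h(x,r+\delta).$$

Take the sign $+$ when $u\le\eta$ and the sign $-$ when $u>\eta$. In both cases,

$$\int_u^\eta h(x',r)\,dr\le\int_u^\eta h(x,r\pm\delta)\,dr=\int_{u\pm\delta}^{\eta\pm\delta}h(x,r)\,dr\le\Gamma(x,\eta\pm\delta). \tag{4}$$

Taking the supremum over $u$ proves the claim. □

### A.3 Proof of Lemma 3

*Proof.* The derivative of $\Gamma(x_t,\cdot)$ is $h(x_t,\cdot)$, which is $L_2$-Lipschitz. Since $\alpha L_2\le1$, every $\xi\in\mathbb R$ satisfies

$$\Gamma\big(x_t,\eta_t-\alpha(a_t+\xi)\big)-\Gamma(x_t,\eta_t)\le-\alpha a_t(a_t+\xi)+\frac\alpha2(a_t+\xi)^2=\frac\alpha2(\xi^2-a_t^2). \tag{5}$$

The points $\eta_{t+1}\pm\delta$ correspond to $\xi=e_t\mp\delta/\alpha$. Lemma 2 thus gives, on every sample path,

$$\Gamma(x_{t+1},\eta_{t+1})-\Gamma(x_t,\eta_t)\le\frac\alpha2\Big(\big(|e_t|+\delta/\alpha\big)^2-a_t^2\Big). \tag{6}$$

Sum over $t$, take expectations, and use $\Gamma\ge0$ and $\Gamma(x_0,\eta_0)\le\Delta$. The triangle inequality for $\|\cdot\|_T$ gives the first bound.

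Since $h(x_t,\cdot)$ is non-decreasing and $L_2$-Lipschitz, there is $\theta_t\in[0,\alpha L_2]$ with $a_t^+=a_t-\theta_tg_t=(1-\theta_t)a_t-\theta_te_t$. This gives the second bound. □

### A.4 Proof of Lemma 4

*Proof.* Let $w=w(x,\eta,s)$ and $r=\ell(x',s)-\ell(x,s)$. The smoothness of $\psi^*$, followed by Assumption 1 and $w\ge0$, gives

$$\mathcal L(x',\eta,s)-\mathcal L(x,\eta,s)\le wr+\frac{M}{2\lambda}r^2\le\langle w\nabla\ell(x,s),x'-x\rangle+\frac{Lw+L_2}2\|x'-x\|^2. \tag{7}$$

Put $p(x)=\nabla_x\mathcal L(x,\eta^*(x))$. Averaging equation 7 at $\eta=\eta^*(x)$, where $\mathbb E[w]=1$, yields

$$\Psi(x')\le\mathcal L(x',\eta^*(x))\le\Psi(x)+\langle p(x),x'-x\rangle+\frac{L_0}2\|x'-x\|^2.$$

By Lemma 1(b), the differences $w(x,\eta,s)-w(x,\eta^*(x),s)$ have the same sign for all $s$. Therefore

$$\|\nabla_x\mathcal L(x,\eta)-p(x)\|\le G\,\mathbb E\big|w(x,\eta,S)-w(x,\eta^*(x),S)\big|=|h(x,\eta)|,$$

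and so $\|v_t-p(x_t)\|\le|a_t^+|+\|f_t\|$.

The clipped step satisfies $\beta_t\|v_t\|\le\delta$ and

$$\Big(\beta_t-\frac{L_0}2\beta_t^2\Big)\|v_t\|^2\ge\delta\Big(\|v_t\|-\frac{2\epsilon}3\Big). \tag{8}$$

Indeed, if $\|v_t\|\ge2\epsilon$, the left side equals $\delta(\|v_t\|-\epsilon/2)$. Otherwise it exceeds the right side by $\frac3{8L_0}(\|v_t\|-4\epsilon/3)^2$. Combining these facts,

$$\Psi(x_{t+1})\le\Psi(x_t)-\delta\Big(\|v_t\|-\frac{2\epsilon}3-|a_t^+|-\|f_t\|\Big).$$

Sum over $t$, take expectations, and use $\Psi(x_0)-\inf\Psi\le\Delta$. □

### A.5 Proof of Theorem 1

*Proof.* Lemma 1(c) gives $\|e\|_T\le\sqrt{D_2/N_1}\le0.224\epsilon$. We also have $\delta/\alpha\le2\epsilon$ and $2\Delta/(\alpha T)\le\epsilon^2/10$. By Lemma 3,

$$\|a^+\|_T\le\big(\sqrt{0.1+2.224^2}+0.112\big)\epsilon\le2.362\epsilon.$$

Since $\|\nabla_x\mathcal L(x,\eta,s)\|\le Gw$, Lemma 1(c) and the Cauchy–Schwarz inequality give

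$$\|f\|_T^2\le\frac{(K+2.362\epsilon)^2}{N_2}\le\Big(\frac18+\frac{2.362^2}{32}\Big)\frac{8K^2+32\epsilon^2}{N_2}\le(0.55\epsilon)^2.$$

Finally, $v_t$ is conditionally unbiased, so $\mathbb E\|\nabla_x\mathcal L(x_t,\eta_{t+1})\|\le\mathbb E\|v_t\|$ by Jensen's inequality. Lemma 4 and $\Delta/(\delta T)\le\epsilon/20$ yield

$$R_T\le\Big(\frac23+\frac1{20}+2\cdot2.362+0.55\Big)\epsilon<6\epsilon.\qquad\square$$

### A.6 Proof of Theorem 2

*Proof.* Let $J=L_2\delta+\|g\|_T/4$. By Lemma 1(a), both $y_t=(x_t,\eta_t)$ and $y_t=(x_t,\eta_{t+1})$ satisfy

$$G\,\|w(y_t,S)-w(y_{t-1},S)\|_T\le J.$$

**The dual variable.** Now $\delta/\alpha=4L_2\delta$ and $2\Delta/(\alpha T)\le\epsilon^2/5$, so Lemma 3 gives $\|a\|_T\le0.45\epsilon+4L_2\delta+\|e\|_T$. Since $g=a+e$,

$$J\le2L_2\delta+\tfrac12\|e\|_T+0.12\epsilon.$$

Put $\mu=\sqrt{q/N_2}$. The condition on $N_2$ implies $\mu\le0.64$ and $\mu L_2\delta\le\epsilon/\sqrt{160}\le0.08\epsilon$. Lemmas 5 and 1(c) then give

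$$\|e\|_T\le\sqrt{D_2/N_1}+\mu J\le(0.224+0.16+0.077)\epsilon+0.32\|e\|_T.$$

Solving for $\|e\|_T$ and using Lemma 3 again,

$$\|e\|_T\le0.7\epsilon,\qquad J\le3\epsilon,\qquad\|a^+\|_T\le\big(\sqrt{0.2+4.7^2}+0.175\big)\epsilon\le5\epsilon. \tag{9}$$

**The model parameter.** Apply Lemma 5 to $H=\nabla_x\mathcal L$ and $y_t=(x_t,\eta_{t+1})$. Each value of $\tau$ is taken at most $q$ times. By Lemma 1(c), the first norm on the right of Lemma 5 is therefore at most

$$K+\|a^+_{\tau(t)}\|_T\le K+\sqrt q\,\|a^+\|_T\le K+5\sqrt q\,\epsilon.$$

For the second norm, we use

$$\|H(y_t,s)-H(y_{t-1},s)\|\le L\delta\,w(y_t,s)+G|w(y_t,s)-w(y_{t-1},s)|.$$

By Lemma 1(c) and equation 9, that norm is at most $\frac{L\delta}{G}(K+5\epsilon)+3\epsilon$. The conditions on $N_3$ and $N_4$ now give $\|f\|_T^2\le\epsilon^2/8+\epsilon^2/8$, that is, $\|f\|_T\le\epsilon/2$.

Since $\|\nabla_x\mathcal L(x_t,\eta_{t+1})\|\le\|v_t\|+\|f_t\|$, Lemma 4 yields

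$$R_T\le\frac{2\epsilon}3+\frac\epsilon{20}+2\|a^+\|_T+2\|f\|_T<12\epsilon.\qquad\square$$

### A.7 Proof of Lemma 5

*Proof.* The error $u_t-H(y_t)$ is the error at time $\tau(t)$ plus one centered batch mean for each $j$ with $\tau(t)<j\le t$. These terms are martingale differences, hence orthogonal. Bounding the variance of each increment by its second moment,

$$\mathbb E\|u_t-H(y_t)\|^2\le\frac1n\mathbb E\|H(y_{\tau(t)},S)-H(y_{\tau(t)})\|^2+\frac1m\sum_{j=\tau(t)+1}^t\mathbb E\|H(y_j,S)-H(y_{j-1},S)\|^2.$$

Average over $t$, noting that each $j$ occurs for at most $q$ values of $t$. □

### A.8 Comparison with the Explicit Spider Constant

This subsection is not needed for Theorems 1 and 2. In their appendix, Zhang et al. (2025, Theorem 6) specify batch sizes and a problem-dependent bound $c_4\epsilon$. Their constant satisfies $c_4\ge\frac{17}4+\sqrt{1+9\kappa}$, where $\kappa=L_0/L_2\ge1$. We recover this bound with their batch sizes whenever

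$$L\delta/G\le1/10\qquad\text{and}\qquad q\le K^2/(5\epsilon^2).$$

Both conditions hold for $q=\mathcal O(1/\epsilon)$ and small $\epsilon$. Outside this range we claim only the constants of Theorem 2.

Put $z=L\sqrt{D_2}/(GL_0)$. Their hypotheses imply equation 3, our condition on $N_2$, and the bounds $N_3\ge96K^2/\epsilon^2$ and $N_4\ge192q(1+2z^2)$. In the stated range, our thresholds for $N_3$ and $N_4$ are at most $8(1+\sqrt5)^2K^2/\epsilon^2$ and $8q(4.5+z)^2$, which are smaller. So Theorem 2 applies. This settles the case $\kappa\ge7$, where $c_4>12$.

For $\kappa<7$, we telescope $\mathcal L$ instead of $\Psi$ in the last step. Use equation 5 with $\xi=e_t$, equation 7 averaged at $(x_t,\eta_{t+1})$, and equation 8. Together they give

$$\mathcal L(x_{t+1},\eta_{t+1})-\mathcal L(x_t,\eta_t)\le\frac\alpha2e_t^2-\delta\Big(\|v_t\|-\frac{2\epsilon}3-\|f_t\|-\frac{L\delta}{2G}|a_t^+|\Big).$$

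Summing, and inserting equation 9 and $\|f\|_T\le\epsilon/2$, we obtain

$$R_T\le\frac{2\epsilon}3+\frac\epsilon{20}+2\|f\|_T+\frac{21}{20}\|a^+\|_T+\frac{\kappa\|e\|_T^2}{8\epsilon}<7.4\epsilon<c_4\epsilon.$$
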